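# ON THE CHVÁTAL RANK OF RANDOM MULTIPLE 2-INTEGER KNAPSACK POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agra and Constantino described the integer hull of $m$ knapsack constraints in two variables. They observed on an example that a facet may be neither valid for a single constraint nor a Chvátal-Gomory cut. We determine how often this happens. For fixed $m$, non-redundant constraints are drawn from an arbitrary density, scaled so that the variables have range of order $N$, and rounded to integer coefficients of order larger than $N^2$. As $N\to\infty$, in probability, one half of the facets are Chvátal-Gomory cuts, a fraction $1/m$ are valid for a single constraint, and the two properties become independent. The facets of Chvátal rank $k$ have a limiting frequency $f_k\sim 1/(4k^2\ln 2)$ that depends neither on $m$ nor on the density. The Chvátal rank of the linear relaxation is at most $r\ln N$ with probability tending to $\exp(-3m/(\pi^2r))$.

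**AMS Subject Classification:** 90C10, 11K50

**Key Words:** knapsack sets, Chvátal rank, random instances, continued fractions

## 1. Introduction

Consider the polygon
$$P_M=\{(y_1,y_2)\in\mathbb R^2_+ : a_1^iy_1+a_2^iy_2\le D^i,\ i=1,\dots,m\}$$
with positive integer data, and let $Q_M$ be the convex hull of its integer points. Agra and Constantino [1] compute the facets of $Q_M$ and lift them to knapsack sets with more variables. They call a facet of *Type I* if it is valid for the non-negative integer solutions of one of the constraints, and of *Type II* otherwise. The former can be lifted with the functions available for a single knapsack. For the latter, one of their strategies is to round a combination of constraints. However, their Remark 17 exhibits a Type II facet that is not a Chvátal-Gomory cut. We ask whether this example is exceptional: what share of the facets is of each type, and how many rounds of rounding do they need?

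Much is known about the worst case. Rubin [14] showed that a single constraint can produce arbitrarily many facets, Hayes and Larman [10] bounded the number of vertices, and Harvey [9] gave an efficient algorithm for planar integer hulls. The Chvátal rank of a polygon is finite but can be arbitrarily large [6, 15]. Hartmann, Queyranne and Wang [8] studied conditions for an inequality to have rank greater than one. The first Chvátal closure has polynomial size in fixed dimension [5], and so does the split closure in the plane [3]. For random data, Bárány and Matoušek [2] estimated the expected number of vertices of the integer hull of a convex body in random position. Basu, Cornuéjols and Molinaro [4] compared split and triangle cuts on random two-row relaxations. We know of no earlier result on the distribution of the Chvátal ranks of the facets.

We find this distribution when $m$ is fixed, the constraints are non-redundant and drawn from a density, $P_M$ has diameter of order $N\to\infty$, and the coefficients are of order larger than $N^2$. Asymptotically, exactly half of the facets of each type have rank one, and the Type I facets are a fraction $1/m$ of the total. The limiting distribution of the rank of a facet has infinite mean. The largest rank, divided by $\ln N$, converges to a Fréchet law.

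Section 2 collects the known results that we use. In Section 3 we express the rank of a facet through two families of lattice lines. In Section 4 we compute the frequency of each rank among the facets of a typical cone. The limit laws for $Q_M$ are Theorems 10 and 13 in Section 5.

## 2. Best Approximations and Affine Lattices

Let $\theta=[c_0;c_1,c_2,\dots]$ be irrational, with convergents $p_n/q_n$. A *fundamental interval* of order $n$ is obtained by prescribing $c_0,\dots,c_n$. We write $\|\cdot\|$ for the distance to the nearest integer and put
$$\Lambda=\frac{12\ln2}{\pi^2}.$$
The next statement gathers theorems of Legendre, Lévy and Kuzmin (see [11]).

**Proposition 1.** *(i) A reduced fraction $p/q$ with $q|q\theta-p|<1/2$ is a convergent. Moreover $q_{n+1}\ge c_{n+1}q_n$, $q_{n+2}\ge2q_n$ and $c_{n+1}<(q_n|q_n\theta-p_n|)^{-1}<c_{n+1}+2$.*

*(ii) For almost every $\theta$, $n/\ln q_n\to\Lambda$.*

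*(iii) There are constants $\eta_l\to0$ such that, if $\theta$ is uniform on a fundamental interval of order $n$, then for all $k,l\ge1$,*
$$\Pr(c_{n+l}=k)=(1+\eta)\log_2\Big(1+\frac1{k(k+2)}\Big)\quad\text{with }|\eta|\le\eta_l .$$

A *frame* is a triple $(V,g,g')$ of vectors of $\mathbb R^2$ with $\det(g,g')=1$. Its cone is $V+\mathrm{Cone}\{g,g'\}$. The frames form the group $SL_2(\mathbb R)\ltimes\mathbb R^2$. Let $X$ be the space of frames modulo the group $\Gamma=SL_2(\mathbb Z)\ltimes\mathbb Z^2$ of integer changes of coordinates, with its Haar probability measure. When $g$ and $g'$ both point downwards we write
$$g=\frac{e^{-\tau}}{\sqrt w}(-\lambda,-1),\qquad g'=\frac{e^{\tau}}{\sqrt w}(\mu,-1),\qquad w=\lambda+\mu>0. \tag{1}$$

**Proposition 2.** *(i) In the coordinates (1), the Haar measure that gives mass one to $X$ is $\frac6{\pi^2}\,w^{-2}\,dV\,d\tau\,d\lambda\,d\mu$.*

*(ii) The map $(V,g,g')\mapsto(V,eg,g'/e)$ preserves the measure of $X$ and is mixing.*

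Part (i) is Siegel's normalization [16]: the measure is $\frac6{\pi^2}dV\,d\alpha\,d\lambda$, where $\alpha$ is the second row of the matrix $(g,g')$, and $d\alpha=w^{-2}d\tau\,dw$. For part (ii) see [12, Section 4.2].

## 3. The Rank of a Facet

Let $P\subset\mathbb R^2$ be compact and convex. Its Chvátal closure $P'$ consists of the points $z$ such that $\ell(z)\ge1$ for every affine function $\ell$ with integer coefficients that is positive on $P$. It is a compact convex subset of $P$ with the same integer points. Let $P^{(k)}$ be the $k$-th closure. The *rank* of a facet of the integer hull is the least $k\ge1$ such that its inequality is valid for $P^{(k)}$. Thus inequalities already valid for $P$ are counted as having rank one.

A closed convex set is in *normal position* if it contains $(0,0)$ and $(1,0)$, and all its points $(x,y)$ with $y\ge1$ satisfy $0<x<1$. In that case $y\le0$ is valid for the integer hull and tight at two integer points. For compact $P$ in normal position, $\rho(P)$ denotes the rank of this inequality.

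Every facet can be written in this way. Choose integer coordinates in which the facet is $y\le0$ and contains $(0,0)$ and $(1,0)$. The section $P\cap\{y=1\}$ has no integer point, so a shear moves it into $0<x<1$. Joining any higher point of $P$ to $(0,0)$ and to $(1,0)$ shows that this point also lies in the strip.

We call the following strict inequalities *tests*. Here $A,B,n\ge1$ and $j\ge0$ are integers.

- First kind: $y<A(1-x)+Bx$, denoted $(A,B)$, with *cost* $A+B-1$.
- Second kind: $y<1+(j+\frac1n)x$ and $y<1+(j+\frac1n)(1-x)$, each with *cost* $j+2$.

A set *passes* a test if all its points satisfy it. For $n=1$, a test of the second kind is also of the first kind, with the same cost. In the next three statements $P$ is compact, convex and in normal position, and hence so is $P'$.

**Lemma 3.** *If $P$ passes a test of cost $k\ge2$, then $P'$ passes a test of cost at most $k-1$.*

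*Proof.* We use the symmetry $x\mapsto1-x$, and the fact that $y<1$ at all points of $P$ with $x\le 0$ or $x\ge1$.

If $P$ passes $y<1+(j+1/n)x$, then $P'$ satisfies $y\le1+jx+(x-1)/n$. So $P'$ passes $y<1+jx$, which is the test $(1,j+1)$ of cost $j+1$.

If $P$ passes $(A,B)$ with $A\le B$, then $P'$ satisfies $y\le(A-1)(1-x)+(B-1)x$. When $A<B$, it follows that $P'$ passes $(A,B-1)$. When $A=B=2$, we have $y\le1$ on $P'$, and by compactness $P'$ passes $y<1+x/n$ for large $n$.

Finally let $A=B\ge3$. Then $P'$ passes $y<A-x$, of cost $2A-2$, unless it contains a point with $x>1$ and $x+y\ge A$. If such a point exists, $P'$ has no point with $y\ge2$, because the segment joining the two would meet $x=1$ at height at least one. So $P'$ passes $y<2$, of cost $3\le2A-2$. □

Put $z_k=(1/2,k/2)$. Part (i) of the next lemma is the argument of the classical example with unbounded rank (see [15, Chapter 23]).

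**Lemma 4.** *(i) If $k\ge0$ and $z_{k+1}\in P$, then $z_k\in P'$. (ii) If $k\ge1$ and $z_k\notin P'$, then $P$ passes a test of cost at most $k$.*

*Proof.* Let $\ell=A(1-x)+Bx-by$ have integer coefficients and be positive on $P$. Then $A,B\ge1$.

(i) We have $\ell(z_0)\ge1$ and $\ell(z_{k+1})\ge1/2$. Hence the half-integer $\ell(z_k)$ exceeds $1/2$.

(ii) Choose $\ell$ with $\ell(z_k)<1$, that is, $A+B\le bk+1$. Then $b\ge1$, and we may assume $A\le B$. Put $\bar A=\lceil A/b\rceil$ and $\bar B=\lceil B/b\rceil$. From $b(\bar A+\bar B-2)+2\le A+B$ we get $\bar A+\bar B\le k+1$. So the test $(\bar A,\bar B)$ has cost at most $k$, and it holds at all points of $P$ with $x\ge0$.

We may assume that $P$ fails $y<1$. Let $j\ge0$ be the largest integer such that some point of $P$ with $x>0$ satisfies $y\ge1+jx$, and put $\eta=y-1-jx$. Since $\eta<0$ on $P\cap\{x=0\}$, convexity gives $\eta<0$ on $P\cap\{x\le0\}$. With the maximality of $j$, this yields
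$$\eta<x<1\quad\text{at every point of }P\text{ with }\eta\ge0. \tag{2}$$
In particular $P$ passes $y<2+jx$, of cost $j+3$. We may therefore assume $k\le j+2$.

If $\bar B-\bar A\le j$, then the points of $P$ with $x<0$ satisfy $y<1+jx\le\bar A+(\bar B-\bar A)x$, so $P$ passes $(\bar A,\bar B)$. Otherwise $\bar A=1$ and $\bar B=k=j+2$. In this case write
$$\ell=ax-\kappa-b\eta,\qquad a=B-A-bj,\quad\kappa=b-A .$$
The inequalities $A\le b$, $B>b(j+1)$ and $A+B\le b(j+2)+1$ give $\kappa\ge0$ and $1\le a\le2\kappa+1$. Let $n=\lceil b/a\rceil$. We show that $P$ passes $n\eta<x$, a test of cost $j+2=k$.

If $\eta\le0$, then $an\eta\le b\eta<ax$. If $\eta>0$ and $n=1$, use (2). Suppose now that $\eta>0$, $n\ge2$ and $n\eta\ge x$ at some point of $P$. Then
$$(a-1)\eta\ge(an-b)\eta\ge ax-b\eta>\kappa\ge(a-1)/2,$$
so $\eta>1/2$. As $b\ge a+1$ and $x<1$, we get $\ell<a-\kappa-(a+1)/2\le0$ at this point, a contradiction. □

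**Proposition 5.** *The rank $\rho(P)$ is the least cost of a test passed by $P$. Moreover, let $h(x)=\max\{y:(x,y)\in P\}$ and $H=2\max\{y:(x,y)\in P\cap\frac12\mathbb Z^2\}$. Then*
$$|\rho(P)-2h(1/2)|\le1\qquad\text{and}\qquad H\le\rho(P)\le H+1 .$$

*Proof.* Let $k$ be the least cost. By Lemma 3, $P^{(k-1)}$ passes $y<1$, the only test of cost one. Hence $\rho(P)\le k$. If $k\ge2$, Lemma 4 gives $z_{k-1}\in P'$ and then $z_1\in P^{(k-1)}$. Thus $\rho(P)=k$.

In all cases $z_{k-1}\in P$. Also $z_{k+1}\notin P$, since otherwise $z_1\in P^{(k)}$. Both estimates follow, because every half-integral point of $P$ with $y\ge1$ has $x=1/2$. □

In particular, a facet has rank one exactly when it is itself a Chvátal-Gomory cut, which is a known criterion (see [8]).

**Example 6.** The facet in Remark 17 of [1] is $y_1+5y_2\le56$, for the constraints $8y_1+15y_2\le202$ and $4y_1+27y_2\le302$. With $x=y_2-10$ and $y=y_1+5y_2-56$, the constraints become $8y-25x\le4$ and $4y+7x\le8$. They meet at $(4/13,19/13)$. The polygon fails $y<1$ and passes $y<2-x$, so the facet has rank exactly two.

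## 4. The Facets of a Typical Cone

Let $\Omega=[0,1)\times(0,1]\times[0,\infty)\times(0,\infty)$. For $\omega\in\Omega$ put $\lambda=\omega_1+\omega_2$, $\mu=\omega_3+\omega_4$ and
$$K(\omega)=\{(x,y):-\omega_1+\lambda y\le x\le1+\omega_3-\mu y\}.$$
Its left boundary line passes through $(-\omega_1,0)$ and $(\omega_2,1)$. The right one passes through $(1+\omega_3,0)$ and $(1-\omega_4,1)$. This cone is in normal position. Let $\rho(\omega)$ be the least cost of a test that it passes.

Now let $K$ be the cone of a frame. By a *facet* $F$ of $K$ we mean a bounded facet of its integer hull. It is given by a primitive integer linear form $\alpha$, negative on $g$ and $g'$, whose maximum over $K\cap\mathbb Z^2$ is attained at least twice.

Exactly one $\gamma_F\in\Gamma$ takes the inequality of $F$ to $y\le0$ and takes $K$ to a cone $K(\omega)$. Indeed, the first requirement determines $\gamma_F$ up to the maps $x\mapsto x+iy+j$, and the conditions $0\le\omega_1<1$ and $0<\omega_2\le1$ fix $i$ and $j$. Then $\omega_3\ge0$ because $F$ has a second integer point, and $\omega_4>0$ because $(1,1)$ is not in the cone.

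We denote this parameter by $\omega(F)$. The image of the frame has the form (1), which defines $\tau(F)$; thus $e^{2\tau(F)}=\alpha(g')/\alpha(g)$. Write the points of $K$ as $V+tg+\delta g'$. The integer points of $F$ are those that minimize
$$e^{-2\tau}t+\delta,\qquad\tau=\tau(F). \tag{3}$$
As $\tau$ increases, the minimizers of (3) have non-decreasing $t$ and non-increasing $\delta$. A bounded range of $\tau$ therefore contains finitely many facets.

Since $d\omega=w\,dV\,d\lambda\,d\mu$, the measure of Proposition 2 becomes $\frac6{\pi^2}\,d\tau\,d\nu$, where
$$d\nu=\frac{dV\,d\lambda\,d\mu}{w^2}=\frac{d\omega}{(\omega_1+\omega_2+\omega_3+\omega_4)^3}.$$

We give the closed convex sets the metrizable topology of Kuratowski convergence. Let $\Omega_k$ consist of the interior points $\omega$ of $\Omega$ such that all compact convex sets in some neighbourhood of $K(\omega)$ are in normal position and have $\rho=k$. The sets $\Omega_k$ are open and disjoint.

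**Lemma 7.** *Almost every $\omega$ belongs to $\Omega_{\rho(\omega)}$.*

*Proof.* We may assume that $\omega$ is interior, that the edges of $K=K(\omega)$ have irrational slopes, and that its apex lies on no rational line. Let compact convex sets $P_l$ converge to $K$.

By convexity, each interior point of $K$ lies in $P_l$ for large $l$. This applies to $(0,0)$ and $(1,0)$. Next, let $W$ be a closed convex set that shares no point and no recession direction with $K$. Then $W$ misses $P_l$ for large $l$, since otherwise a subsequence of common points would converge to a common point or a common direction. This applies to the quadrants $\{y\ge1,\ x\le0\}$ and $\{y\ge1,\ x\ge1\}$, and to the half-plane that violates a cheapest test passed by $K$. So, for large $l$, $P_l$ is in normal position and $\rho(P_l)\le\rho(\omega)$ by Proposition 5.

No rational line supports $K$. Hence every test of cost less than $\rho(\omega)$ is strictly violated at some interior point of $K$. These tests form a compact family of affine functions, because the limit of a test of the second kind as $n\to\infty$ is a cheaper test of the first kind. So finitely many interior points suffice to violate all of them, and $\rho(P_l)\ge\rho(\omega)$ for large $l$. □

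Define
$$f_k=\frac{\nu\{\omega:\rho(\omega)=k\}}{\ln2}=\frac{\nu(\Omega_k)}{\ln 2}.$$
For $1/2\le x<1$ and $0<u,t<1$, let $\varphi=\varphi(x,u,t)$ be given by the first case that applies:
$$\varphi=\begin{cases}0&\text{if }u+(1+t)x<1,\\1&\text{if }u+tx<1,\\2&\text{if }u+(1+t)x<2\ \text{ or }\ u+(t-1/\lceil1/t\rceil)x<1,\\3&\text{otherwise.}\end{cases}$$

**Proposition 8.** *We have $\sum_kf_k=1$ and $f_1=1/2$. For $k\ge4$,*
$$f_k=\frac2{\ln2}\int_{1/2}^1\int_0^1\int_0^1\frac{(1-x)\,du\,dt\,dx}{(k+u+t-\varphi)(k+u+t-\varphi-1)}, \tag{4}$$
*and consequently*
$$\frac1{4k(k+1)}\le f_k\ln2\le\frac1{4(k-2)(k-3)} .$$

*Proof.* The cone $K(\omega)$ passes $y<1$ if and only if $\omega_2+\omega_4>1$. Integrating first in $\omega_3$ and $\omega_4$, we obtain
$$\nu(\Omega)=\int_0^1\!\!\int_0^1\frac{d\omega_1d\omega_2}{2(\omega_1+\omega_2)}=\ln2,\qquad\nu\{\rho=1\}=\int_0^1\!\!\int_0^1\frac{d\omega_1d\omega_2}{2(1+\omega_1)}=\frac{\ln2}2 .$$

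If $\rho(\omega)\ge4$, the apex $(x_0,y_0)$ has $y_0\ge2$. The cones $K(\omega)$ with $y_0\ge2$ are exactly the cones
$$y\le u+sx,\qquad y\le u'+s'(1-x)$$
with $0<x_0<1$, $y_0\ge2$ and $u,u'\in[0,1)$. Here $s=1/\lambda>1$ and $s'=1/\mu>1$. In these coordinates $d\nu=dx_0\,dy_0\,ds\,ds'/(s+s')^2$. By symmetry we take $x_0\ge1/2$ and double the result. Write $s=j+t$ with $j\ge1$ an integer and $0<t<1$.

The cone passes a test if and only if the test holds at the apex and its slope lies in $[-s',s]$. For a given integer slope $\sigma$ in this range, the cheapest such test of the first kind costs $2\lfloor y_0-\sigma x_0\rfloor+\sigma+1$. This does not increase when $\sigma$ increases by two. So only $\sigma=j$ and $\sigma=j-1$ matter, with costs
$$j+2\lfloor u+tx_0\rfloor+1\qquad\text{and}\qquad j+2\lfloor u+(1+t)x_0\rfloor .$$

Consider the tests of the second kind. If the cone passes $y<1+(i+1/n)(1-x)$, it also passes $(i+1,2)$, which has the same cost. If it passes $y<1+(i+1/n)x$ with $i<j$, we may take $n=1$. The case $i>j$ has too large a slope. For $i=j$ the best choice is $n=\lceil1/t\rceil$, of cost $j+2$, and it is passed when $u+(t-1/n)x_0<1$. Therefore $\rho=j+\varphi(x_0,u,t)$.

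Conversely, if $j=k-\varphi$ with $k\ge4$, then $y_0=u+(j+t)x_0\ge2$ in each of the four cases that define $\varphi$. It remains to integrate in $s'$. As $s+s'=(s+u-u')/(1-x_0)$ with $u'\in[0,1)$, this leaves the measure
$$\frac{(1-x_0)\,dx_0\,du\,ds}{(s+u)(s+u-1)},$$
which proves (4). The bounds follow from $-2\le u+t-\varphi\le1$. To see this range, note that $\varphi=0$ implies $u+t<1$ and that $\varphi=3$ implies $u+t\ge1$. □

Call a frame *regular* if, for every bounded continuous function $\psi$ on $\Omega$,
$$\lim_{S\to\infty}\frac1S\sum_{F:\ 0\le\tau(F)\le S}\psi(\omega(F))=\frac6{\pi^2}\int\psi\,d\nu. \tag{5}$$
The first step of the next proof follows the method of Kontsevich and Suhov [13] for Klein polyhedra. The second step is needed because two corners of $P_M$ lie on a coordinate axis and are not generic.

**Proposition 9.** *Almost every half-plane $\Pi$ has the following property: every frame whose cone lies in $\Pi$, with the ray $V+\mathbb R_+g$ on the boundary of $\Pi$, is regular.*

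*Proof.* By the uniqueness of $\gamma_F$ and Proposition 2(i), the mean over $X$ of $\sum_{0\le\tau(F)<1}\psi(\omega(F))$ is $\frac6{\pi^2}\int\psi\,d\nu$. The map of Proposition 2(ii) lowers every $\tau(F)$ by one and preserves $\omega(F)$. Apply Birkhoff's ergodic theorem to $\psi=1$ and to a countable dense family of compactly supported functions. It shows that almost every frame is regular.

By Fubini's theorem, almost every $\Pi$ admits at least one regular frame $(V,g,g')$ as in the statement. We may also assume that its boundary has irrational slope and no integer point. Up to a scaling that shifts $\tau$, any other such frame is $(V+t_0g,\,g,\,g'+t_1g)$.

As the slope is irrational, the minimum of (3) over the integer points of either cone tends to zero when $\tau\to\infty$. The integer points in the symmetric difference of the two cones satisfy $|t|\le|t_0|+|t_1|\delta$. Only finitely many have $\delta\le1$, so all have $\delta\ge\delta_0$ for some $\delta_0>0$. For large $\tau$, the function (3) is at least $\delta_0/2$ on them. Hence the two cones have the same facets for large $\tau$.

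For such a facet, $\gamma_F$ and $\lambda$ are the same for both cones, since they are determined by the facet and $\Pi$. On passing to the second cone, $e^{2\tau}$ increases by $t_1$, $w$ is divided by $1+t_1e^{-2\tau}$, and the normalized apex moves by $t_0e^{-\tau}w^{-1/2}(-\lambda,-1)$. So the change in $\tau(F)$ tends to zero, and the change in $\omega(F)$ tends to zero uniformly on compact subsets of the interior of $\Omega$. Such subsets carry all but an arbitrarily small proportion of the facets. Thus (5) holds for the second frame. □

## 5. Random Multiple 2-Integer Knapsack Sets

Fix $m\ge1$. Let $(\xi_0^i,\xi_1^i,\xi_2^i)_{i\le m}$ be a random vector in $(0,\infty)^{3m}$ with a density. Assume that, almost surely, none of the constraints $\xi_1^iy_1+\xi_2^iy_2\le\xi_0^i$ is redundant on $\mathbb R_+^2$. For instance, the entries may be independent and uniform on given intervals, conditioned on non-redundancy. The data of $P_M$ are
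$$a_j^i=\lceil T\xi_j^i\rceil,\qquad D^i=\lceil NT\xi_0^i\rceil,\qquad\text{where }N\to\infty\text{ and }T/N^2\to\infty. \tag{6}$$
We write w.h.p. for "with probability tending to one". The letter $C$ denotes positive constants independent of $N$.

We make two reductions. First, put $\theta_i=\xi_2^i/\xi_1^i$ and $\sigma_i=\xi_0^i/\xi_1^i$. The law of $(\xi_1^i,\theta_i,\sigma_i)_{i\le m}$ is a limit, in total variation, of finite mixtures of uniform laws on compact boxes of non-redundant data. The $\theta_i$-sides of these boxes can be taken to be fundamental intervals. Our limits will not depend on the box, so we may assume that the law is uniform on one such box.

Second, let
$$\bar P=\{(y_1,y_2)\in\mathbb R^2_+:y_1+\theta_iy_2\le N\sigma_i,\ i=1,\dots,m\}.$$
Its edges have lengths between $N/C$ and $CN$, and its angles are bounded away from $0$ and $\pi$. The Hausdorff distance between $\bar P$ and $P_M$ is $O(N/T)$. A given point lies within $O(N/T)$ of a constraint line with probability $O(1/T)$, and only $O(N^2)$ half-integral points are involved. So w.h.p. rounding does not change the non-negative half-integral solutions of any constraint. We work on this event. Then $Q_M$ is the integer hull of $\bar P$, the types of its facets are unchanged, and by Proposition 5 their ranks with respect to $\bar P$ and $P_M$ differ by at most one.

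**Theorem 10.** *In the model (6), the number of facets of $Q_M$, divided by $\ln N$, converges in probability to $m\Lambda$. For each $k\ge1$, the proportions of facets that have rank $k$ with respect to $P_M$ and are of Type I, respectively of Type II, converge in probability to*
$$\frac1m\,f_k\qquad\text{and}\qquad\frac{m-1}m\,f_k .$$
*In particular, the proportion of facets that are Chvátal-Gomory cuts converges in probability to $1/2$.*

*Proof.* An *end* is one of the $m$ knapsack edges of $\bar P$ together with one of its endpoints $V$. There are $2m$ ends, and two of them lie on the axes. For each end, let $K$ be the tangent cone of $\bar P$ at $V$. Take its frame with $g$ along the edge and $|g|=|g'|$, exchanging $y_1$ and $y_2$ if the orientation requires it.

Given the slopes, $V$ modulo $\mathbb Z^2$ has a density bounded independently of $N$. This density is on the torus, or on a circle when $V$ lies on an axis. So, up to integer translations, the law of $K$ is dominated by a fixed finite measure, for which almost every frame is regular by Proposition 9. Hence (5) holds in probability, uniformly in $N$. Fix a small $\varepsilon>0$.

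*Lower bounds.* Let $U$ be a finite union of open boxes with compact closure in $\Omega_k$. Consider the facets $F$ of $K$ with
$$\omega(F)\in U,\qquad0<\tau(F)\le(1-\varepsilon)\ln N. \tag{7}$$
Their number, divided by $\ln N$, converges in probability to $(1-\varepsilon)\frac6{\pi^2}\nu(U)$.

The sets $\bar P$ and $K$ agree within distance $N/C$ of $V$. By (1), $\gamma_F(\bar P)$ therefore agrees with $K(\omega(F))$ on $\{y\ge-N^\varepsilon/C\}$. The linear part of $\gamma_F$ and its inverse have norm $O(N^{1-\varepsilon})$. So $\gamma_F(P_M)$ is at Hausdorff distance $O(N^2/T)=o(1)$ from $\gamma_F(\bar P)$. By compactness of the closure of $U$, for large $N$ every $F$ in (7) is a facet of $Q_M$ of rank $k$ with respect to $P_M$. Different ends give different facets: the normal cones of distinct vertices have disjoint interiors, and the two ends at one vertex assign opposite signs to $\tau$.

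If $V$ lies on an axis, $K$ contains all non-negative solutions of one constraint, so $F$ is of Type I. Otherwise consider the points $(1,1)$ and $(\lfloor1-\omega_4\rfloor,1)$. Both violate $y\le0$, and they satisfy the left and the right inequality of $K(\omega)$, respectively. Their preimages under $\gamma_F$ are within $o(N)$ of $V$. Hence these preimages are non-negative and satisfy all constraints that do not pass through $V$. So $F$ is of Type II.

Let $\varepsilon\to0$ and let $U$ exhaust $\Omega_k$. Each end then supplies at least $(\Lambda f_k/2-o(1))\ln N$ facets of rank $k$, in probability. They are of Type I for two ends and of Type II for the other $2m-2$.

*Upper bound.* Fix a non-empty $U$ as above for $k=1$. W.h.p. each end has a facet satisfying (7) with $\tau\ge(1-2\varepsilon)\ln N$. Mark one such facet at each end. By (1), its points have $t=O(e^\tau)$ and $\delta=O(e^{-\tau})$, and its endpoint farther from $V$ has $t\ge e^\tau/C$. The marked facets divide the non-trivial facets of $Q_M$ into arcs around the vertices of $\bar P$ and arcs along its edges.

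Let $V$ be a vertex off the axes, and take a normal between its two marked normals. By the monotonicity of the minimizers of (3), the optimal integer points of $K$ lie within $o(N)$ of $V$, and hence in $\bar P$. So the facets of this arc are facets of $K$ with $|\tau|\le\ln N$. If $V$ is on an axis, $K$ has an integer point with $t=0$ and $\delta\le C$, and the same argument shows that the facets of the arc are facets of $K$ with $\tau\le\ln N$. Those with $\tau<0$ lie in $\{t+\delta\le C\}$, so there are $O(1)$ of them. By (5), the arcs around vertices contain at most $(m\Lambda+o(1))\ln N$ facets.

For an arc along an edge $E$ we use the reflection argument of [10]. Let $t$ and $\delta$ now be Cartesian coordinates along $E$ and into $\bar P$, with origin at an endpoint of $E$. The arc is the graph of a convex function with $0\le\delta\le1$. It stays at distance at least $N^{1-2\varepsilon}/C$ from both endpoints of $E$.

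Let $v,v'$ be consecutive vertices of the arc with $t(v)<t(v')$ and $\delta(v)\ge\delta(v')$. The integer point $2v-v'$ has $0\le\delta\le2$. It lies outside $\bar P$, because $v$ is a vertex of $Q_M$. Hence $2t(v)-t(v')\le C$, that is, $t(v')-C\ge2(t(v)-C)$. This can happen at most $2\varepsilon\log_2N+O(1)$ times. The steps on which $\delta$ increases are counted in the same way from the other endpoint of $E$.

As $\varepsilon$ is arbitrary, $Q_M$ has at most $(m\Lambda+o(1))\ln N$ facets, in probability. Since $\sum_kf_k=1$, the lower bounds add up to this upper bound, and so all of them are sharp. □

**Remark 11.** Allowing all split cuts of $P_M$ does not change the proportion $1/2$. For a facet in (7), the origin is interior to $P=\gamma_F(P_M)$. If $y\le0$ is a split cut, then $P\cap\{y>0\}$ lies in an open split strip. This strip contains a half-disc centred at the origin but not the origin itself, so it is $0<y<1$. Thus the facet has rank one. Consequently, in the model (6), a limiting fraction $(m-1)/(2m)$ of the facets are neither of Type I nor split cuts.

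We now turn to the largest rank $R$ of a facet of $Q_M$. It is the Chvátal rank of $P_M$ whenever $P_M\ne Q_M$.

Let $c_n^i$ and $p_n^i/q_n^i$ be the partial quotients and the convergents of $\theta_i$, and put $d_n^i=(-p_n^i,q_n^i)$. For $n$ at least a constant $n_0$, this vector is almost parallel to the $i$-th edge of $\bar P$. Then there is exactly one endpoint $V_n^i$ of that edge from which $d_n^i$ or $-d_n^i$ points into the interior of $\bar P$. Define
$$\beta_n^i=c_{n+1}^i\,\|\det(d_n^i,V_n^i)\|,\qquad\beta(L)=\max\{\beta_n^i:\ i\le m,\ n_0\le n\le L\ln N\}.$$

**Lemma 12.** *Fix $r>0$ and $0<\varepsilon<\min\{r,1\}$. W.h.p. both of the following implications hold:*
$$\beta((1-\varepsilon)\Lambda)>(r+\varepsilon)\ln N\ \Rightarrow\ R>r\ln N\ \Rightarrow\ \beta((1+\varepsilon)\Lambda)>(r-\varepsilon)\ln N .$$

*Proof.* We may compute ranks with respect to $\bar P$. Call $(V,d)$ a *spike* if $V$ is a vertex of $\bar P$, $d$ is a primitive vector pointing from $V$ into the interior, and $\det(d,V)\notin\mathbb Z$. Let $K$ be the tangent cone at $V$, with edge directions $g,g'$.

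Choose integer coordinates in which $d=(0,-1)$, $V$ lies in $0<x<1$, and the highest integer points of $K$ on the lines $x=0$ and $x=1$ are $(0,0)$ and $(1,0)$. The upper boundary $h$ of $K$ then has $h(0),h(1)\in[0,1)$. Its slope drops at $V$ by
$$J=\frac{|\det(g,g')|}{|\det(d,g)\det(d,g')|},$$
and therefore
$$2h(1/2)=h(0)+h(1)+J\,\|\det(d,V)\|. \tag{8}$$

Suppose that $g$ is along the $i$-th edge and $d=\pm d_n^i$ with $n\ge n_0$. Scale $g$ to $\pm(-\theta_i,1)$ and $g'$ to unit length, and put $\Delta=|q_n^i\theta_i-p_n^i|$. Then $|\det(d,g)|=\Delta$ and $|\det(d,g')|=q_n^i|\det(g,g')|+O(\Delta)$. By Proposition 1(i), $J=c_{n+1}^i+O(1)$. So for this spike
$$2h(1/2)=\beta_n^i+O(1). \tag{9}$$

For the first implication, let $\beta_n^i>(r+\varepsilon)\ln N$ with $n\le(1-\varepsilon)\Lambda\ln N$, and take the corresponding spike. By Proposition 1, w.h.p. $1/\Delta\le3q_{n+1}^i\le N^{1-\varepsilon/2}$ for all $n$ in this range. Hence the graph of $h$ over $[0,1]$ and the points $(0,0)$, $(1,0)$ are, in the original coordinates, within $o(N)$ of $V$. So they belong to $\bar P$. Since $h(1/2)\ge1$, concavity gives $h<1$ outside $(0,1)$. Thus $\bar P$ is in normal position. Proposition 5 and (9) give a facet of rank $\beta_n^i+O(1)$.

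For the second implication, put $\bar P$ in normal position for a facet of rank $\rho\ge r\ln N-1$. Let $V$ be a highest vertex, and let $d$ be the vector that has become $(0,-1)$. Then $(V,d)$ is a spike. Since $\bar P$ contains the segment $[z_0,z_{\rho-1}]$, we have $|d|\le CN/\ln N$.

By a union bound, w.h.p. $\|q\theta_i\|\ge\sqrt{\ln N}/N$ for all $i$ and all $1\le q\le CN/\ln N$. So each edge vector $E$ at $V$ has horizontal extent $|\det(d,E)|>1$. For an edge on an axis this is clear, because $d$ is integral and not parallel to it. Hence $\bar P$ and $K$ have the same upper boundary over $[0,1]$, and $\rho=2h(1/2)+O(1)$. By (8), $J\ge(\ln N)/C$.

For unit vectors $g,g'$, one of $|\det(d,g)|$ and $|\det(d,g')|$ is at least $|d|/C$. We may therefore assume $0<|d|\,|\det(d,g)|\le C/J$. This is impossible if $g$ is along an axis. So $g$ is along the $i$-th edge for some $i$, and Proposition 1(i) gives $d=\pm d_n^i$ with $c_{n+1}^i\ge(\ln N)/C$. W.h.p. this forces $n\ge n_0$, and then $V=V_n^i$. By Proposition 1(ii), w.h.p. $n\le(1+\varepsilon)\Lambda\ln N$. Now (9) gives $\beta_n^i=\rho+O(1)$. □

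The next theorem is an analogue of the law of Galambos [7] for the largest partial quotient. Here each quotient is weighted by the position of a vertex relative to the lattice.

**Theorem 13.** *In the model (6), for every $r>0$,*
$$\lim_{N\to\infty}\Pr(R\le r\ln N)=\exp\Big(-\frac{3m}{\pi^2r}\Big).$$

*Proof.* Fix $L>0$. Let $Z$ be the number of pairs $(i,n)$ with $n_0\le n\le L\ln N$ and $\beta_n^i>r\ln N$. We compute the $l$-th factorial moment of $Z$, which is a sum over $l$-tuples of distinct pairs.

Put $W=2r\ln N$ and $G=\sqrt{\ln N}$. A counted pair has $c_{n+1}^i>W$. By Proposition 1(iii) and the independence of the $\theta_i$, this holds for $l$ given pairs with probability $O((\ln N)^{-l})$. So the tuples in which some $n$ is less than $G$, or two values of $n$ differ by less than $G$, contribute $O(G/\ln N)=o(1)$.

Take any other tuple and condition on the slopes. For a pair $(i,n)$ in it, write $V_n^i=(V_1,V_2)$. As $V_1+\theta_iV_2=N\sigma_i$,
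$$\det(d_n^i,V_n^i)=-q_n^iN\sigma_i+(q_n^i\theta_i-p_n^i)V_2 .$$
This is a linear form in $N\sigma_1,\dots,N\sigma_m$. Its $i$-th coefficient is $-q_n^i+O(1)$, and the others are $O(1)$.

Since $q_{n+2}^i\ge2q_n^i$, the denominators in the tuple tend to infinity, and so do the ratios of successive ones with the same $i$. Hence every fixed non-zero integer combination of the $l$ forms has a coefficient whose absolute value tends to infinity, uniformly in the slopes and in the tuple. The $\sigma_i$ are independent and uniform on fixed intervals. By Weyl's criterion, the $l$ determinants are therefore asymptotically independent and uniform modulo one, with the same uniformity.

So the conditional probability that all $l$ pairs are counted is $\prod(1-W/c_{n+1}^i)+o(1)$ when all $l$ quotients exceed $W$, and zero otherwise. We average over the slopes with Proposition 1(iii), using
$$\sum_{k>W}\Big(1-\frac Wk\Big)\log_2\Big(1+\frac1{k(k+2)}\Big)\sim\frac1{2W\ln2}.$$
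Each such tuple has probability $(1+o(1))(2W\ln2)^{-l}$, and there are $(1+o(1))(mL\ln N)^l$ of them. The $l$-th factorial moment thus tends to $(mL/(4r\ln2))^l$. Hence $Z$ is asymptotically Poisson, and
$$\Pr(\beta(L)\le r\ln N)\to\exp\Big(-\frac{mL}{4r\ln2}\Big).$$
Apply Lemma 12 and let $\varepsilon\to0$. Since $\Lambda/(4\ln2)=3/\pi^2$, the theorem follows. □

## 6. Conclusions

For random two-variable knapsack sets with a fixed number $m$ of non-redundant constraints and large coefficients, the facet exhibited in [1] is far from exceptional. In the limit, a fraction $(m-1)/(2m)$ of the facets are, like it, neither valid for one constraint nor Chvátal-Gomory cuts. A bounded number $k$ of rounds gives all but about a fraction $1/(4k\ln2)$ of the facets, while the whole hull needs a number of rounds of order $\ln N$.

The assumption $T/N^2\to\infty$ was used only to compare the integer data with real data. For smaller coefficients the continued fractions of the slopes may terminate within the relevant range, and we have not treated that case. Our results also concern the facets before lifting. The corresponding frequencies with three or more variables remain to be determined.
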